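# Local Computation with Vector-Valued Agents Cannot Attain the Chebyshev Rate Network-Wide

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable, linearly constrained, strongly convex problem with condition number κ, each agent can compute its part of the solution from its $k$-hop neighborhood with error decaying at the rate $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For quadratic objectives, the Euclidean error of the whole network can be made to decay at the same rate. We prove that this fails for non-quadratic objectives with vector-valued agents, even with unlimited messages and computation. When the conditioning is bounded at optimal points, the best network-wide rate is exactly $1-1/\sqrt\kappa$. For large κ this doubles the number of rounds, and sharing entire objective functions gives no better worst-case rate than exchanging dual gradients. When the conditioning is bounded at all points, the rate is still strictly worse than λ for every $\kappa>1$, and the number of rounds grows by a factor of at least $\sqrt2-o(1)$ for large κ. The degrees and block dimensions of our hard instances grow with $k$, but their smoothness and strong convexity constants do not.

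## I. Introduction

Agents that share a few constraints with their neighbors can often act almost optimally without learning the global solution. Brown, Rossi, Solovey, Wolf and Pavone [1], building on Rebeschini and Tatikonda [2], made this quantitative. In their algorithm, each agent solves the sub-problem on its $k$-hop neighborhood. Its error is at most $C\lambda^k$, where λ is the Chebyshev rate known from the decay of inverses of band matrices [3].

The constant $C$ is proportional to the Euclidean norm of the initial constraint violation, which is typically of order $\sqrt N$ in a network of $N$ agents. The natural improvement is a bound of the same form on the Euclidean error of all agents together. This would give the average agent a guarantee independent of $N$. Chebyshev iteration provides such a bound for quadratic objectives, and the sensitivity bound of [1] has rate λ for non-quadratic objectives too. We ask whether some local algorithm achieves the improvement in general.

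The standard lower bounds for distributed optimization do not rule this out. They split Nesterov's quadratic chain [4] among agents [5], [6], and a quadratic instance cannot force a rate worse than λ. They also confine agents to linear combinations of oracle responses, a restriction absent from the LOCAL model [7], [8] in which the algorithm of [1] operates. For black-box first-order minimization, Drori and Taylor [9] proved that the optimal rate is $1-1/\sqrt\kappa$, which is attained in [10], [11]. Their bound does not apply to agents that exchange whole functions. Indeed, such agents individually beat it.

Our proof also draws on indistinguishability arguments for locally tree-like graphs [7], [12] and on random graph coverings [13]. Celentano, Montanari and Wu [14] used local algorithms on trees to bound first-order methods, whereas we carry a first-order bound over to local algorithms. Ozawa [15] separated two related notions of locality for general linear operators. That gap does not arise for the quadratic problems considered here.

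*Statement of Contribution:* We allow each agent to hold a vector, as in [1, Sec. III-A and V-A]. If the conditioning is bounded at optimal points, the only points at which the proof in [1] evaluates it, we show that the optimal network-wide rate is exactly $1-1/\sqrt\kappa$. If it is bounded at all points, as in the definition of locality in [1], we prove an explicit lower bound strictly above λ. In both cases the lower bound holds for 99% of the agents, in expectation. To our knowledge, these are the first lower bounds above the Chebyshev rate for unrestricted local algorithms on these problems. The main tool is a construction that hides a worst-case function from agents who see all the data in their neighborhoods.

*Organization:* Section II fixes notation and assumptions. Section III states the results and their algorithmic implications, and Section IV proves them. Section V compares the rates numerically, and Section VI concludes.

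## II. Notation and Assumptions

Norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$. We consider

$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^N A_ix_i=b, \tag{1}$$

where each $x_i$ is a vector and $A$ has full row rank. Each $f_i$ is twice continuously differentiable, μ-strongly convex and $L$-smooth. The solution is $x^*=x^*(b)$, the unconstrained minimizer is $x_{UC}$, and $\Delta=\|b-Ax_{UC}\|$.

Two agents are neighbors if they appear in a common constraint. We write $\mathcal N_k(i)$ for the set of agents within $k$ hops of $i$.

Let $H(x)=A\nabla^2f(x)^{-1}A^T$. For $\kappa>1$ we define two classes of problems:

- $\mathcal P_{\rm opt}(\kappa)$: $\ I\preceq H(x^*(b'))\preceq\kappa I$ for every vector $b'$.
- $\mathcal P_{\rm all}(\kappa)$: $\ I\preceq H(x)\preceq\kappa I$ for every $x$.

The lower constant 1 fixes the scale of $f$. We have $\mathcal P_{\rm all}(\kappa)\subseteq\mathcal P_{\rm opt}(\kappa)$. Every member of $\mathcal P_{\rm all}(\kappa)$ has locality at most $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the sense of [1].

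Let $g_i$ be the convex conjugate of $f_i$, and put

$$F(y)=\sum_i g_i(A_i^Ty)-b^Ty,\qquad x_i(y)=\nabla g_i(A_i^Ty).$$

Then $\nabla F(y)=Ax(y)-b$ and $\nabla^2F(y)=H(x(y))$. The points $x(y)$ are exactly the optimal points $x^*(b')$, so a problem lies in $\mathcal P_{\rm opt}(\kappa)$ if and only if $I\preceq\nabla^2F\preceq\kappa I$. If $y^*$ minimizes $F$, then $x^*=x(y^*)$. Also $\Delta=\|\nabla F(0)\|$.

## III. Limits of Locality, and Their Algorithmic Implications

### A. Problem Statement

In a *$k$-round algorithm*, the output $\hat x_i$ is an arbitrary measurable function of $A$, $b$, the functions $f_j$ for $j\in\mathcal N_k(i)$, and a shared random seed. The algorithm may depend on $k,\kappa,\mu$ and $L$. Making $A$ and $b$ public only strengthens the lower bounds, and the upper bounds use only local entries.

The *network-wide rate* of a class is the infimum of all ρ with the following property. For all $\mu,L$ there is a constant $C$ such that, for every $k$, some $k$-round algorithm satisfies

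$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le C\rho^k\Delta$$

on all members of the class with these values of $\mu,L$.

The following bounds are essentially known and serve as our baseline.

**Proposition III.1 (Upper bounds).** On $\mathcal P_{\rm opt}(\kappa)$, for $k\ge1$:

(a) The truncation algorithm of [1] satisfies $\max_i\|\hat x_i-x_i^*\|\le2\sqrt{\kappa/\mu}\,\lambda^k\Delta$.

(b) If $f$ is quadratic, a $k$-round algorithm satisfies $\|\hat x-x^*\|\le2\sqrt{\kappa/\mu}\,\lambda^k\Delta$.

(c) For general $f$, a $k$-round algorithm satisfies $\|\hat x-x^*\|\le(\kappa/\sqrt\mu)(1-1/\sqrt\kappa)^k\Delta$.

### B. Limits of Locality

We call one of our classes *hard at rate ρ* if there are constants $\mu,L$ for which the following holds. For every $k\ge1$, the class contains a finite family of problems with these constants, $AA^T=I$, $b=0$ and $\Delta>0$. Every $k$-round algorithm has, on some member of the family, an expected fraction of at least 99% of agents with

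$$\|\hat x_i-x_i^*\|\ \ge\ \frac{1-\rho}{2\kappa}\,\rho^k\,\frac{\Delta}{\sqrt N}. \tag{2}$$

Summing squares shows that the network-wide rate of such a class is at least ρ.

**Theorem III.2 (Exact rate).** For every $\kappa>1$, the class $\mathcal P_{\rm opt}(\kappa)$ is hard at every rate $\rho\in(0,1-1/\sqrt\kappa)$. Its network-wide rate is exactly $1-1/\sqrt\kappa$.

**Theorem III.3 (Conditioning at all points).** For $\kappa>1$, let $\rho_1$ be the unique root in $(0,1)$ of

$$(\kappa-1)(1-\rho)^2=2\rho\big(1+\sqrt{1-\rho}\big).$$

Then $\rho_1>\lambda$, and $1-\rho_1\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$. The class $\mathcal P_{\rm all}(\kappa)$ is hard at every rate $\rho\in(0,\rho_1)$. For fixed κ and ρ, the hard instances have $\log N=\Theta(k\log(k+1))$ and $O(\log^2N)$ neighbors per agent.

Both proofs rest on two intermediate results. First, we hide a root-to-leaf path of a tree in the agents' objectives. The solution is supported on this path, with amplitude of order $\rho^s$ at depth $s$, and an agent learns at most one more step of the path per round (Lemma IV.2).

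Second, we show that the many false paths barely affect the condition number (Lemma IV.1). An individual objective may be very stiff along them, but different agents' false paths are incoherent and average out.

### C. Algorithmic Implications

The algorithm in Proposition III.1(c) is the method of [11] applied to $F$. In each round, agent $i$ evaluates $x_i(y)$ and sends one number per constraint, namely its contribution to that constraint.

Brown et al. ask whether locality can be exploited without explicitly sharing problem data. By Theorem III.2, this dual method already has the optimal network-wide rate on $\mathcal P_{\rm opt}(\kappa)$.

### D. Discussion

In the hard instances, $L/\mu$ and the singular values of $A$ are independent of $k$. Hence the constant of [1, Thm. III.1] is a fixed multiple of Δ on them. No enlargement of that multiple turns the theorem into a network-wide bound, whichever algorithm is used.

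Proposition III.1(a) holds on the same instances. Locality of every single agent therefore does not imply locality of the network at the same rate.

The lower bounds use vector blocks and degrees that grow with $k$. We make no claim for scalar agents or bounded degree. For $\mathcal P_{\rm all}(\kappa)$ we place the rate in $[\rho_1,\,1-1/\sqrt\kappa]$ but do not determine it.

## IV. Proofs of Main Results

Section IV-A proves the upper bounds. Section IV-B builds the network from an auxiliary function Φ. Sections IV-C and IV-D construct Φ for the two classes, and Section IV-E completes the proofs.

### A. Upper bounds

Part (a) is [1, Thm. III.1] for vector blocks, with a different constant. We prove it directly, since the inequality $\sigma_{\min}(A)\|v\|\le\|Av\|$ used there fails for wide matrices.

*Proof of Proposition III.1.* We have $x(y)-x(y')=\bar\Sigma A^T(y-y')$, where $\bar\Sigma\preceq I/\mu$ is a block-diagonal average of inverse Hessians and $A\bar\Sigma A^T\preceq\kappa I$. Hence

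$$\|x(y)-x(y')\|\le\sqrt{\kappa/\mu}\,\|y-y'\|.$$

The same bound holds for block $i$, with $y-y'$ restricted to the constraints involving $i$.

Let $P(t)=1-tq(t)$ be the scaled Chebyshev polynomial of degree $k$, so that $|P|\le2\lambda^k$ on $[1,\kappa]$.

(a) The sub-problem of agent $i$ keeps the constraints that involve only $\mathcal N_k(i)$. Its multiplier $y'$ minimizes $F$ over vectors supported on those constraints, so $\nabla F(y')$ vanishes on them. Since $F(y')\le F(0)\le F(y^*)+\Delta^2/2$, we have $\|y'-y^*\|\le\Delta$.

Let $\bar H$ be the average of $\nabla^2F$ between $y^*$ and $y'$. Then

$$y'-y^*=P(\bar H)(y'-y^*)+q(\bar H)\nabla F(y').$$

The matrix $\bar H$ couples only constraints that share an agent, and $q$ has degree $k-1$. The last term therefore vanishes on the constraints involving $i$, which gives (a).

(b), (c) One evaluation of $\nabla F$ takes one round, and $\|y^*\|\le\Delta$. Chebyshev iteration from zero gives (b). For (c), we use the method of [11, Thm. 3]. It forms fixed linear combinations of $k$ gradients and, started at zero, returns $y$ with $\|y-y^*\|\le\sqrt\kappa(1-1/\sqrt\kappa)^k\|y^*\|$. ∎

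### B. Hiding a path in a network

*a) The tree:* Fix $\rho\in(0,1)$, $n=k+1$ and an integer $m\ge400$. Let $T$ be the rooted tree of words of length at most $n$ over $\{0,\dots,m-1\}$, ordered by prefixes. The words $0^s$, $0\le s\le n$, are *true*, and all others are *decoys*.

Let Γ be the automorphism group of $T$, and let $\Gamma_0$ be the stabilizer of the leaf $0^n$. A decoy's $\Gamma_0$-orbit is determined by its length and the position of its first nonzero letter. It has at least $m-1$ elements. Let Π be the orthogonal projection that averages a vector over $\Gamma_0$-orbits.

Let $Y\subset\mathbb R^T$ consist of the vectors that vanish at the empty word $\varnothing$. Define $B:Y\to\mathbb R^T$ by

$$(By)_w=y_w-y_{0w},$$

with $y_{0w}=0$ when $|w|=n$. Then $\|B\|\le2$. Put

$$\pi=\sum_{s=0}^n\rho^se_{0^s},\qquad \xi=\sum_{s=1}^n(1-\rho)\rho^{s-1}e_{0^s},\qquad d^*=B\xi .$$

Then $\|\xi\|<1$ and $\xi+B^T\pi=0$. The vector $d^*$ vanishes on decoys, and

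$$d^*_{0^s}=(1-\rho)^2\rho^{s-1}\quad(1\le s<n),\qquad d^*_{0^n}=(1-\rho)\rho^{n-1}. \tag{3}$$

A *link function with constant Λ* is a $C^\infty$, convex, Γ-invariant function $\Phi:\mathbb R^T\to\mathbb R$ with $\nabla^2\Phi\preceq\Lambda I$ and $\nabla\Phi(d^*)=\pi$.

*b) The constraints:* Take $D\ge400$, $S=(2D)^{2k+2}$ and $N=S^3$. There are $N$ agents and $N$ *sites*. Each agent has $D$ *read ports* $j\le D$ and $D$ *write ports* $D<j\le2D$. Port $j$ of agent $i$ is joined to site $\sigma_j(i)$, where the $\sigma_j$ are independent uniform permutations of $[N]$.

Agent $i$ holds $x_i=(x_{ij})_j\in Y^{2D}$. Each site $c$ imposes

$$(2D)^{-1/2}\sum_{(i,j):\,\sigma_j(i)=c}x_{ij}=0 .$$

Thus $b=0$, $AA^T=I$ and $A_i^Ty=(2D)^{-1/2}(y_{\sigma_j(i)})_j$. Each agent has at most $4D^2$ neighbors.

*c) The objectives:* Draw independent uniform elements $u_i\in\Gamma$ for agents, $v_c\in\Gamma$ for sites, and $t_{ij}\in\Gamma_0$ for ports. Let $\iota(w)=0w$ for $|w|<n$. With $c=\sigma_j(i)$, define

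$$\varphi_{ij}=v_c\,t_{ij}\,u_i^{-1}\quad\text{(read)},\qquad \varphi_{ij}=v_c\,t_{ij}\,\iota\,u_i^{-1}\quad\text{(write)}.$$

For $z\in Y^{2D}$ let

$$(B_iz)_w=\sqrt{2/D}\,\Big(\sum_{j\le D}z_j(\varphi_{ij}w)-\sum_{j>D}z_j(\varphi_{ij}w)\Big),$$

where undefined terms are zero. Each $\varphi_{ij}$ is injective, so $\|B_i\|\le2$. We let $f_i$ be the conjugate of

$$g_i(z)=\tfrac12\|z\|^2+\chi(z)\,\Phi(B_iz). \tag{4}$$

Here χ is a smooth radial function with values in $[0,1]$, equal to 1 on the unit ball. Our choices of χ and Φ will make $g_i$ smooth and strongly convex for every outcome of the draw. Note that $f_i$ depends on the draw only through the maps $(\varphi_{ij})_j$.

Replacing $y_c$ by $y_c\circ v_c$ is an orthogonal change of variables, and Φ is Γ-invariant. When analyzing $F$ and $H$, we may therefore take all $u_i$ and $v_c$ to be the identity. We call these *aligned coordinates*. In them, write $d_i(y)=B_iA_i^Ty$ and $\bar y=N^{-1}\sum_cy_c$.

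**Lemma IV.1 (Averaging).** Let $0<\eta\le1$. With probability at least $1-4N|T|e^{-\eta^2D/40}$, every $y$ satisfies

$$\sum_i\|d_i(y)-B\Pi\bar y\|^2\le\eta^2\|y\|^2. \tag{5}$$

On this event, any matrices $0\preceq H_i\preceq\Lambda I$ satisfy

$$\sum_id_i(y)^TH_id_i(y)\le\big(\sqrt\gamma+\eta\sqrt\Lambda\big)^2\|y\|^2,\qquad \gamma=\frac1N\sum_i\|\Pi B^TH_iB\Pi\|. \tag{6}$$

*Proof.* The operators $U_j:y\mapsto(y_{\sigma_j(i)}\circ t_{ij})_i$ are independent permutation matrices. Their common mean is $y\mapsto(\Pi\bar y)_i$.

We use the matrix Bernstein inequality [16, Thm. 1.6]. For $D$ independent centered $p\times p$ matrices of norm at most 2, it bounds the probability that their sum has norm at least $t$ by

$$2p\exp\!\Big(-\frac{t^2/2}{4D+2t/3}\Big).$$

Apply it with $t=\eta D/2$ to the read ports and to the write ports. With the stated probability, both averages of the $U_j$ lie within $\eta/2$ of their mean.

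The vector $d_i(y)$ is obtained by applying the two terms of $B$, each of norm at most 1, to these two averages. This proves (5). Inequality (6) follows from the triangle inequality and $N\|\bar y\|^2\le\|y\|^2$. ∎

**Lemma IV.2 (Hiding).** We have $0<\|y^*\|\le\sqrt N$. For every $k$-round algorithm and every agent $i$,

$$\Pr\Big[\|\hat x_i-x_i^*\|<\tfrac12(1-\rho)\rho^k\Big]\le\frac1m+\frac2S .$$

*Proof.* **The solution.** In aligned coordinates, set $y_c=\xi$ at every site. The $t_{ij}$ fix ξ and π. Hence $d_i(y)=d^*$, and $\|A_i^Ty\|=\|\xi\|<1$. Every site has $D$ ports of each type, so its block of $\nabla F(y)$ equals $\xi+B^T\pi=0$. This point is therefore $y^*$.

Define the *secrets* $a_i=u_i(0^n)$ and $a'_c=v_c(0^n)$. By (4), in the original coordinates, the restriction of $x^*_{ij}$ to the leaves on a read port is

$$(2D)^{-1/2}\big((1-\rho)\rho^k+2\rho^n\big)\,e_{\varphi_{ij}(a_i)}. \tag{7}$$

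Fix the maps $\varphi_{ij}$ and collect (7) over all $D$ read ports. Two different values of $a_i$ then give vectors at distance at least $(1-\rho)\rho^k$. An output can be closer than half this distance for at most one value of $a_i$.

**The view.** Explore the agent–site multigraph from $i$ to depth $2k+1$. This reveals at most $S$ vertices and $S$ edges. Each new endpoint is uniform among at least $N-S$ vertices. Except with probability $S^2/(N-S)\le2/S$, the explored graph is a tree, and it contains every port of every agent in $\mathcal N_k(i)$.

Condition on permutations for which this happens, and on the random seed. Reveal to the algorithm all the maps φ on this tree. It suffices to show that the last letter of $a_i$ is then uniform given its first $k$ letters.

The secrets are independent uniform leaves, and given the secrets the maps are independent. A read map is uniform among the automorphisms taking $a_i$ to $a'_c$. A write map is uniform among the isomorphisms from the tree of words of length less than $n$ onto a subtree rooted at a one-letter word, subject to taking the parent of $a_i$ to $a'_c$.

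The sizes of these sets do not depend on the secrets. The posterior distribution of the secrets is therefore uniform over all assignments consistent with the revealed maps.

For a vertex $v$ of the explored tree, let $Z_v(a)$ count the consistent assignments below $v$ when its secret is $a$. Let $\nu(v)$ be the number of levels of agents strictly below $v$. We claim that $Z_v(a)$ depends only on the first $\nu(v)$ letters of $a$. This is clear at the bottom of the tree. Otherwise $Z_v$ is a product with one factor for each child, and there are three cases.

- If $v$ is an agent, its secret determines the secret of each child site. The first $\nu(v)$ letters of the former determine the first $\nu(v)$ letters of the latter.
- If $v$ is a site and the child is joined by a read port, the same holds through $\varphi^{-1}$.
- If $v$ is a site and the child is joined by a write port, the factor is zero unless $a$ lies in the image of φ. This depends only on the first letter of $a$. When it does lie there, the child's last letter is free, and its first $\nu(v)-1$ letters are determined by the first $\nu(v)$ letters of $a$.

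The claim follows by induction. At the root, $\nu(i)=k=n-1$, so the last letter of $a_i$ is uniform. ∎

*d) Constructing link functions:* We will use functions of the form

$$\Phi_0(d)=\max_{p\in K}\ \langle p,d\rangle-R(p), \tag{8}$$

where $K$ is closed and convex and $R$ is continuous and $(1/\Lambda)$-strongly convex on $K$. The gradient $\nabla\Phi_0(d)$ is the maximizer, and it is Λ-Lipschitz in $d$. We also need the following standard fact.

**(S)** If $R(p)-\|V^Tp\|^2/(2\beta)$ is convex on $K$ for a matrix $V$, then $y\mapsto\Phi_0(d+Vy)$ is β-smooth for every $d$.

Indeed, the maximizers at $d$ and $d'$ satisfy $\langle p-p',d-d'\rangle\ge\|V^T(p-p')\|^2/\beta$. Taking $d-d'=V(y-y')$ gives (S).

Suppose $\Phi_0$ is Γ-invariant and is a polynomial of degree at most two near $d^*$, with gradient π at $d^*$. Convolution with a smooth radial probability density of small support then yields a link function with constant Λ. It also preserves the smoothness in (S).

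### C. Conditioning at all points

**Lemma IV.3.** Suppose $\beta(1-\rho)^2>2\rho(1+\varepsilon)$, where $\varepsilon=\sqrt{1-\rho}$. Then there is a link function with constant $\beta/\varepsilon$ such that, for every $d$,

$$\|\Pi B^T\nabla^2\Phi(d)B\Pi\|\le\beta':=\beta\Big(1+\frac{12}{\varepsilon\sqrt{m-1}}\Big).$$

*Proof.* Put $\theta=1/\varepsilon+1/2$. Given a leaf ℓ and $h\in Y$, let $h_s$ be the entry of $h$ at the length-$s$ prefix of ℓ. Extend this sequence by $h_s=\rho^{s-n}h_n$ for $s>n$. Define

$$Q_\ell(h)=\sum_{s\ge1}\big[\theta(h_{s-1}-h_s)^2+\varepsilon h_s^2\big]+4\sum_{w\text{ not a prefix of }\ell}h_w^2 .$$

In particular, $Q_\ell(h)\ge\varepsilon\|h\|^2$.

**Step 1: every $Q_\ell$ dominates the true path.** Let $j$ be the length of the common prefix of ℓ and $0^n$. For $\alpha>0$ and real $u,v$, Cauchy–Schwarz gives

$$\alpha u^2-\alpha v^2\le\varepsilon v^2+\frac{\alpha(\alpha+\varepsilon)}{\varepsilon}(u-v)^2 .$$

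The last coefficient is at most θ for $\alpha=1-\varepsilon/4$, and at most $\theta-1$ for $\alpha=1-3\varepsilon/4$. Telescoping to the right and to the left of $j$, with $h_0=0$, yields

$$\big(1-\tfrac{\varepsilon}{4}\big)h_j^2\le\sum_{s>j}\big[\theta(h_{s-1}-h_s)^2+\varepsilon h_s^2\big],$$

$$\big(1-\tfrac{3\varepsilon}{4}\big)h_j^2\le\sum_{s=1}^{j}\big[(\theta-1)(h_{s-1}-h_s)^2+\varepsilon h_{s-1}^2\big].$$

Adding these inequalities and the term $\varepsilon h_j^2$ gives a bound on $2h_j^2$. Consequently,

$$\begin{aligned}\sum_{s=1}^n(h_{0^{s-1}}-h_{0^s})^2&\le\sum_{s=1}^j(h_{s-1}-h_s)^2+2h_j^2+4\sum_{s=j+1}^nh_{0^s}^2\\&\le Q_\ell(h)-4\|h^{\rm off}\|^2,\end{aligned} \tag{9}$$

where $h^{\rm off}$ is the restriction of $h$ to the decoys that are not prefixes of ℓ.

**Step 2: the decoys.** The left side of (9) is the squared norm of $\Pi B^Th$ on the true words. Let $\Pi'$ project onto the $\Gamma_0$-invariant vectors supported on decoys. The map $B$ preserves this subspace, so $\|\Pi'B^Th\|\le2\|\Pi'h\|$.

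Each orbit contains at most one prefix of ℓ. Hence $\|\Pi'h\|\le\|h^{\rm off}\|+\|h\|/\sqrt{m-1}$. Combining these bounds with (9), we obtain

$$\|\Pi B^Th\|^2\le Q_\ell(h)+\frac{12\|h\|^2}{\sqrt{m-1}}\le\frac{\beta'}{\beta}\,Q_\ell(h). \tag{10}$$

**Step 3: interpolation.** Let $\pi^\ell,d^\ell$ be the images of $\pi,d^*$ under any automorphism taking $0^n$ to ℓ. On $K=\{p:p_\varnothing=1\}$, set

$$R_\ell(p)=\langle d^\ell,p-\pi^\ell\rangle+\frac{Q_\ell(p-\pi^\ell)}{2\beta},\qquad R=\max_\ell R_\ell .$$

The function $R$ is Γ-invariant and $(\varepsilon/\beta)$-strongly convex. By (10), $R-\|\Pi B^Tp\|^2/(2\beta')$ is a maximum of convex functions, so (S) applies with $V=B\Pi$.

Take $\ell\ne0^n$, with $j<n$ as above, and let $h=\pi-\pi^\ell$. Along ℓ we have $h_s=0$ for $s\le j$ and $h_s=-\rho^s$ for $s>j$. Summing geometric series gives

$$Q_\ell(h)\le\frac{\rho^{2j+2}}{1-\rho^2}\big[2\theta(1-\rho)+\varepsilon+4\big]\le\frac{4(1+\varepsilon)\rho^{2j+2}}{1-\rho^2}.$$

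By (3),

$$\langle d^\ell,h\rangle\le-\frac{(1-\rho)^2\rho^{2j+1}}{1-\rho^2},$$

because the term at $s=n$ dominates the missing tail of the series. The hypothesis on β now gives $R_\ell(\pi)<0=R_{0^n}(\pi)$.

Thus $R$ equals the quadratic $R_{0^n}$ near π, and its gradient along $K$ at π is $d^*$. It follows that (8) is quadratic near $d^*$, with gradient π at $d^*$. Convolution completes the proof. ∎

### D. Conditioning at optimal points

The next function is an extension to the tree of a worst-case function of the type introduced by Drori and Taylor [9]. Its restriction to the true path uses their idea of maximizing a concave quadratic over a simplex.

**Lemma IV.4.** Suppose

$$\varepsilon:=\tfrac13\big[(1-\rho)^2-\rho(2-\rho)/\beta\big]>0$$

for some $\beta>0$, and let $\tau=\varepsilon\rho^n/2$. Then there is a link function with constant $1/\varepsilon$, $\Phi(0)=0$ and $\|\nabla\Phi\|\le G:=(1-\rho^2)^{-1/2}$, such that

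$$B^T\nabla^2\Phi(d)B\preceq\beta I\quad\text{whenever } d_w\le\tau\text{ for every decoy }w. \tag{11}$$

*Proof.* For $w\in T$, let $\pi^w$ be the sum of $\rho^{|v|}e_v$ over all prefixes $v$ of $w$. Let $K$ be the convex hull of all the $\pi^w$, and let $K_0$ be the convex hull of those with $w$ true. With $q_s=\sum_{|w|=s}p_w$, define

$$R(p)=\frac1{2\beta}\sum_{s=1}^n(q_{s-1}-q_s)^2+\Big(\frac1\beta+\varepsilon\Big)\sum_{s=1}^n\rho^{s-1}q_s+\frac\varepsilon2\|p\|^2 .$$

The resulting function (8) is Γ-invariant. Its gradient is $(1/\varepsilon)$-Lipschitz and has norm at most $G$.

For $|w|=s\ge1$,

$$\partial_wR=\frac{(q_s-q_{s-1})+(q_s-q_{s+1})\mathbf 1_{s<n}}{\beta}+\Big(\frac1\beta+\varepsilon\Big)\rho^{s-1}+\varepsilon p_w .$$

On $K$ we have $p\ge0$, $q_{s+1}\le q_s$ and $q_{s-1}\le\rho^{s-1}$. Therefore $\partial_wR\ge\varepsilon\rho^{s-1}\ge2\tau$ throughout $K$.

Suppose $d_w<2\tau$ for all decoys, and write the maximizer as a convex combination of the $\pi^w$. If a decoy $w$ had positive weight, moving a little of that weight to its parent would decrease only $p_w$. This would strictly increase the objective. Hence the maximizer lies in $K_0$.

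On $K_0$, the first term of $R$ equals $\|B^Tp\|^2/(2\beta)$. On the open set of such $d$, then, $\Phi_0$ agrees with a function satisfying (S) with $V=B$.

At $p=\pi$, for $1\le s\le n$,

$$\partial_{0^s}R(\pi)\le\rho^{s-1}\Big[\frac{\rho(2-\rho)}\beta+2\varepsilon\Big]<(1-\rho)^2\rho^{s-1}\le d^*_{0^s}.$$

Every $p\in K_0$ satisfies $p\le\pi$ and $p_\varnothing=\pi_\varnothing$. So π is the maximizer for all $d$ near $d^*$, and $\Phi_0$ is affine there. Convolve at a sufficiently small radius below τ, and subtract the value at zero. ∎

### E. Putting it all together

In each proof we choose $m$ and η before $D$. Since $N=(2D)^{6k+6}$, the event (5) has probability at least $1/2$ once $D$ is large enough. The hard family consists of the instances on which (5) holds.

By Lemma IV.2, conditionally on this event, the expected fraction of agents with error below $(1-\rho)\rho^k/2$ is at most $2(1/m+2/S)\le0.01$. Some member of the family therefore satisfies the same bound.

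If $\nabla^2F\preceq\kappa I$, then $0<\Delta\le\kappa\|y^*\|\le\kappa\sqrt N$, and (2) follows. It remains to verify the conditioning and the constants $\mu,L$.

*Proof of Theorem III.3.* The ratio $2\rho(1+\sqrt{1-\rho})/(1-\rho)^2$ increases from 0 to ∞ on $(0,1)$. It is smaller than $4\rho/(1-\rho)^2$, which equals $\kappa-1$ at $\rho=\lambda$. Hence $\rho_1$ is unique and exceeds λ. As $\kappa\to\infty$ we have $\rho_1\to1$, so $\kappa(1-\rho_1)^2\to2$.

Given $\rho<\rho_1$, choose $\beta<\kappa-1$ satisfying the hypothesis of Lemma IV.3. Choose $m$ so large that $\beta'<\kappa-1$. With $\Lambda=\beta/\varepsilon$, choose η so small that

$$1+\big(\sqrt{\beta'}+\eta\sqrt\Lambda\big)^2\le\kappa .$$

Take $\chi\equiv1$. Then $I\preceq\nabla^2g_i\preceq(1+4\Lambda)I$, so $\mu,L$ are independent of $k$.

For arbitrary $x$, put $H_i=\nabla^2\Phi(B_i\nabla f_i(x_i))$. Then

$$y^TH(x)y=\|y\|^2+\sum_id_i(y)^TH_id_i(y).$$

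Lemma IV.3 and (6) give $I\preceq H(x)\preceq\kappa I$.

Finally, $m$ and η are independent of $k$, and $|T|\le2m^{k+1}$. It suffices to take $D=\lceil Ck\log(k+1)\rceil$ with $C=C(\kappa,\rho)$ large. This gives the stated size and degree. ∎

*Proof of Theorem III.2.* The upper bound is Proposition III.1(c). For the lower bound, choose $\beta\in(0,\kappa-1)$ with $\rho<1-1/\sqrt{1+\beta}$. This inequality is equivalent to $\beta(1-\rho)^2>\rho(2-\rho)$, so Lemma IV.4 applies with $\Lambda=1/\varepsilon$. Fix $\zeta\in(0,1/2)$ with

$$\frac{1+\beta+2\zeta}{1-\zeta}\le\kappa .$$

**The cutoff.** Take χ equal to 1 for $\|z\|\le r$ and to 0 for $\|z\|\ge2r$. We can arrange $\|\nabla\chi\|\le C_0/r$ and $\|\nabla^2\chi\|\le C_0/r^2$ for an absolute constant $C_0$. Since $|\Phi(B_iz)|\le2G\|z\|$, the product rule gives

$$\nabla^2g_i=I+\chi B_i^T\nabla^2\Phi\,B_i+E_i,\qquad\|E_i\|\le8C_0G/r .$$

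Choose $r\ge1$ with $8C_0G/r\le\zeta$. Then

$$(1-\zeta)I\preceq\nabla^2g_i\preceq(1+\zeta+4\Lambda)I,$$

with constants independent of $k$ and $m$.

Now set $M=24r^2/\tau$, and choose $m\ge400$ with $2M/\sqrt{m-1}\le\tau/3$. None of $r,\tau,M$ depends on $m$.

**Few agents activate a decoy.** Fix any $y$. Call agent $i$ *exceptional* if $\chi(A_i^Ty)\ne0$ and $d_i(y)_w>\tau$ for some decoy $w$. Write $y=y'+y''$, where $y'$ retains exactly the site blocks of norm at most $M$.

An exceptional agent has $\|A_i^Ty\|\le2r$. Hence

$$\|d_i(y'')\|\le\frac1D\sum_j\|y''_{\sigma_j(i)}\|\le\frac1{DM}\sum_j\|y_{\sigma_j(i)}\|^2\le\frac{8r^2}M=\frac\tau3 .$$

The vector $\Pi\bar y'$ has norm at most $M$ and is constant on orbits. Every decoy entry of $B\Pi\bar y'$ is therefore at most $2M/\sqrt{m-1}\le\tau/3$ in absolute value.

It follows that an exceptional agent has $\|d_i(y')-B\Pi\bar y'\|>\tau/3$. Since $\|y'\|^2\le NM^2$, inequality (5) bounds the fraction of exceptional agents by $9\eta^2M^2/\tau^2$, uniformly in $y$.

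**The condition number.** Apply (6) to $H_i=\chi(A_i^Ty)\nabla^2\Phi(d_i(y))$. By (11),

$$\gamma\le\beta+\frac{36\Lambda\eta^2M^2}{\tau^2}.$$

Choose η so small that $(\sqrt\gamma+\eta\sqrt\Lambda)^2\le\beta+\zeta$ for every such γ. Since $\sum_iA_iA_i^T=I$, the terms $E_i$ together contribute at most ζ in norm. Thus, for every $y$,

$$(1-\zeta)I\preceq\nabla^2F(y)\preceq(1+\beta+2\zeta)I\preceq\kappa I .$$

Finally, multiply $f$ by $1-\zeta$. This places the problem in $\mathcal P_{\rm opt}(\kappa)$ and changes neither $x^*$ nor Δ. ∎

## V. Numerical Comparison

At rate ρ, reaching relative accuracy δ takes asymptotically $\ln(1/\delta)/\ln(1/\rho)$ rounds as $\delta\to0$. The table evaluates the three rates at the condition numbers appearing in [1, Sec. V-A]. Parentheses give the number of rounds relative to rate λ. The examples in [1] are themselves quadratic, so Proposition III.1(b) applies to them.

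| κ | Single agent: λ | Network, $\mathcal P_{\rm all}$: at least $\rho_1$ | Network, $\mathcal P_{\rm opt}$: exactly $1-1/\sqrt\kappa$ |
|---|---|---|---|
| 1.39 | 0.082 | 0.084 (1.01) | 0.152 (1.33) |
| 37.62 | 0.720 | 0.752 (1.15) | 0.837 (1.85) |
| 3611.43 | 0.967 | 0.975 (1.31) | 0.983 (1.98) |
| $\to\infty$ | $1-2/\sqrt\kappa$ | $1-\sqrt{2/\kappa}$ ($\sqrt2$) | $1-1/\sqrt\kappa$ (2) |

The last row shows leading-order behavior.

## VI. Conclusion

For non-quadratic problems with vector-valued agents, the locality rate of [1] holds for each agent separately but cannot be achieved by the network as a whole. With conditioning bounded at optimal points, the best possible rate equals that of black-box first-order minimization of the dual, even though agents may share everything they know.

Two questions remain. The first is the exact rate for $\mathcal P_{\rm all}(\kappa)$, where our bounds on the number of rounds differ by a factor tending to $\sqrt2$ for large κ. The second is whether the separation persists when degrees and block dimensions are bounded independently of $k$.
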